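\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}

\begin{document}

\title{A pointwise proof of the Stein matrix\\
representation of Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered random vector with invertible covariance and an
integrable Stein matrix. Nourdin, Peccati and Swan expressed the Fisher
information of Gaussian perturbations of $X$ through this matrix. We
prove their theorem by inserting the Gaussian density into the
definition of the Stein matrix and reading the result with Bayes'
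formula. No further integration by parts is performed, and $X$ need not
have a density or a score. Their bound for Gaussian perturbations of
sums of independent isotropic vectors then follows from one application
of Jensen's inequality.
\end{abstract}

\section{Introduction}

Consider a centered random vector $X$ in $\R^d$ with invertible
covariance $C$, an independent $Z\sim N(0,C)$, and the interpolation
\[
X_t=\sqrt t\,X+\sqrt{1-t}\,Z,\qquad 0<t<1.
\]
Two objects measure how far $X$ is from being Gaussian: the \emph{score}
of $X_t$, to be compared with $-C^{-1}X_t$, and a \emph{Stein matrix} of
$X$ (if there is one), to be compared with $C$. Nourdin, Peccati and
Swan wrote the first deviation as a conditional expectation involving
the second. This gives their representation of the Fisher information of
$X_t$ \cite[Theorem III.3]{NPS} and, as its main application, a bound
for smoothed sums \cite[Theorem V.1]{NPS}. We give a simpler proof of
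both results (Theorems \ref{thm:rep} and \ref{thm:sum}).

The earlier proofs known to us go through duality. The one in
\cite{NPS}, which extends \cite[Lemma 2.9]{NPS0}, starts from a formula
for two summands, each with a score and a Stein matrix. Even when pruned
to the Gaussian case, it integrates by parts against three laws, those
of $X$, $Z$ and $X_t$, and then identifies the score from its action on
test functions. The same scheme is used for a second order analogue in
\cite[Lemma 3.3]{CS}. Ledoux, Nourdin and Peccati
\cite[Proposition 2.4]{LNP} obtain a bilinear form of the
representation, and the resulting inequality, for a weaker notion of
Stein matrix. They use the symmetry and the commutation relation of the
Ornstein--Uhlenbeck semigroup, Gaussian integration by parts, and a
regularisation.

We work instead at a single point $v$. The density of $X_t$ at $v$ is
already the expectation of a smooth function of $X$, so the definition
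of the Stein matrix applies to that function as it stands. The two lines
of (\ref{eq:key}) then replace the formula for two summands, the
integrations by parts in $Z$ and $X_t$, and the identification step. For
sums, we also dispense with conditioning the Stein matrix on the sum,
and with the second use of Jensen's inequality that this entails.

The results are those of \cite{NPS}, whose proofs are already short;
only the route is ours, and its ingredients are classical.
Differentiating a Gaussian mixture and applying Bayes' formula is how
one proves Tweedie's formula \cite{Robbins,Efron} and the projection
formula for scores \cite{Blachman}. Unconditioned Stein matrices are
familiar from \cite{Chatterjee,NP}. Identity (\ref{eq:key}) is a
pointwise form of the formula \cite[(2.21)]{LNP} for a Stein matrix of
$X_t$, which serves there to control the Stein discrepancy rather than
the score.

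Section \ref{sec:def} fixes the definitions, and Section \ref{sec:rep}
proves the representation. Section \ref{sec:mmse} translates it into the
language of estimation, and Section \ref{sec:sum} treats sums. Section
\ref{sec:other}, on which nothing else depends, recovers two further
formulae of \cite{NPS} for vectors with integrable scores.

\section{Scores and Stein matrices}
\label{sec:def}

Vectors are columns, and $\|A\|^2=\tr(AA^\top)$ for a matrix $A$. A
random vector is \emph{isotropic} if it is centered with covariance
$\Id$.

\begin{definition}
Let $X$ be centered with covariance $C$. An integrable random
$d\times d$ matrix $T$ is a \emph{Stein matrix} for $X$ if
\begin{equation}\label{eq:stein}
E[X\varphi(X)]=E[T\nabla\varphi(X)]
\end{equation}
for every $\varphi\in C_c^\infty(\R^d)$.
\end{definition}

The setting of \cite{NPS} is the case $T=\tau_X(X)$. Integrability is
tacit there, since expectations and conditional expectations involving
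$\tau_X(X)$ are taken.

As usual, (\ref{eq:stein}) extends to every smooth $\varphi$ with
bounded gradient. Indeed, take $\chi\in C_c^\infty(\R^d)$ equal to $1$
near $0$. Uniformly in $R\ge1$, the functions $\varphi(x)\chi(x/R)$ are
$O(1+|x|)$ and their gradients are bounded, so dominated convergence
applies as $R\to\infty$. Linear functions $\varphi$ give $E[T]=C$.

\begin{definition}
Let $V$ be centered, with invertible covariance $C$ and a density $p$
whose weak gradient is integrable. Its \emph{score} is $\rho_V(V)$,
where $\rho_V=\nabla p/p$. Its \emph{Fisher information matrix} and
\emph{standardised Fisher information} are
\[
J(V)=E[\rho_V(V)\rho_V(V)^\top],\quad
J_{st}(V)=\tr\big(C\,E[rr^\top]\big),
\]
where $r=\rho_V(V)+C^{-1}V$.
\end{definition}

This agrees with \cite{NPS}: the relation
$E[\rho_V(V)\varphi(V)]=-E[\nabla\varphi(V)]$ used there says that
$\rho_V\,p$ is the weak gradient of $p$.

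\section{The representation}
\label{sec:rep}

In this section and the next, $X$ is centered with invertible covariance
$C$ and Stein matrix $T$, the vector $Z\sim N(0,C)$ is independent of
$(X,T)$, and $0<t<1$. We write $\rho_t=\rho_{X_t}$ and
\[
M=E\big[(\Id-C^{-1}T)\,C^{-1}Z\,\big|\,X_t\big].
\]

The density $g$ of $\sqrt{1-t}\,Z$ has bounded derivatives and satisfies
\begin{equation}\label{eq:gauss}
u\,g(u)=-(1-t)\,C\,\nabla g(u).
\end{equation}
For $v\in\R^d$ put $U=v-\sqrt t\,X$. Given $(X,T)$, the density of $X_t$
at $v$ is $g(U)$. Hence $X_t$ has the smooth positive density
$p(v)=E[g(U)]$, with $\nabla p(v)=E[\nabla g(U)]$. Bayes' formula reads
\[
E[F(T,Z)\,|\,X_t=v]
=\frac{E\big[F\big(T,U/\sqrt{1-t}\big)\,g(U)\big]}{p(v)}
\]
whenever $F(T,Z)$ is integrable. In view of (\ref{eq:gauss}), for any
integrable matrix $A=A(T)$ it gives
\begin{equation}\label{eq:bayes}
\frac{E[A\nabla g(U)]}{p(v)}
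=-\frac{E[AC^{-1}Z\,|\,X_t=v]}{\sqrt{1-t}}.
\end{equation}

\begin{lemma}\label{lem:score}
Almost surely,
\[
\rho_t(X_t)+C^{-1}X_t=-\frac{t}{\sqrt{1-t}}\,M.
\]
\end{lemma}

\noindent{\it Proof.}
Split $v=\sqrt t\,X+U$. Apply (\ref{eq:stein}) with
$\varphi(x)=g(v-\sqrt t\,x)$ to the first part, and (\ref{eq:gauss}) to
the second:
\begin{align}
v\,p(v)&=\sqrt t\,E[X g(U)]+E[U g(U)]\notag\\
&=-E\big[(tT+(1-t)C)\,\nabla g(U)\big].\label{eq:key}
\end{align}
Multiplying by $C^{-1}$ and adding $\nabla p(v)=E[\nabla g(U)]$, we get
\[
\nabla p(v)+C^{-1}v\,p(v)=t\,E\big[(\Id-C^{-1}T)\nabla g(U)\big].
\]
Divide by $p(v)$ and use (\ref{eq:bayes}).
\qed

\begin{theorem}[{\cite[Theorem III.3]{NPS}}]\label{thm:rep}
Let $X$ be centered with invertible covariance $C$ and Stein matrix $T$,
and let $Z\sim N(0,C)$ be independent of $(X,T)$. For $0<t<1$, the
vector $M$ is square integrable and
\begin{align}
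J(X_t)&=\frac{t^2}{1-t}\,E[MM^\top]+C^{-1},\label{eq:J}\\
J_{st}(X_t)&=\frac{t^2}{1-t}\,\tr\big(C\,E[MM^\top]\big).\label{eq:Jst}
\end{align}
\end{theorem}

\noindent{\it Proof.}
With $A=\Id$, formula (\ref{eq:bayes}) says that
\begin{equation}\label{eq:tweedie}
\rho_t(X_t)=-\frac{C^{-1}E[Z\,|\,X_t]}{\sqrt{1-t}}.
\end{equation}
So $\rho_t(X_t)$ is square integrable, and
$E[\rho_t(X_t)X_t^\top]=-\Id$ because $E[ZX_t^\top]=\sqrt{1-t}\,C$. As
$X_t$ has covariance $C$, the vector $r=\rho_t(X_t)+C^{-1}X_t$ satisfies
$E[rr^\top]=J(X_t)-C^{-1}$. Substituting $r=-tM/\sqrt{1-t}$ gives both
formulae.
\qed

\begin{remark}
The statement in \cite{NPS} takes the covariance to be $\Id$ but
displays the formulae with a general $C$. Theorem \ref{thm:rep} covers
both readings.
\end{remark}

\section{Relation to mean square estimation}
\label{sec:mmse}

Identity (\ref{eq:tweedie}) is Tweedie's formula, which underlies the
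link between Fisher information and estimation error in \cite{GSV}. Let
$\mathrm{MMSE}(X,t)$ be the covariance matrix of $X-E[X|X_t]$. Since
\[
\sqrt t\,(X-E[X|X_t])=-\sqrt{1-t}\,(Z-E[Z|X_t]),
\]
we obtain from (\ref{eq:tweedie}) that
\[
t\,\mathrm{MMSE}(X,t)=(1-t)\big(C-(1-t)\,CJ(X_t)C\big).
\]
Inserting (\ref{eq:J}) recovers \cite[Proposition IV.2]{NPS} in the form
\[
\mathrm{MMSE}(X,t)=(1-t)\big(C-t\,C\,E[MM^\top]\,C\big).
\]

\section{The information bound for smoothed sums}
\label{sec:sum}

Since $T$ was not required to be a function of $X$, Theorem
\ref{thm:rep} applies directly to a sum.

\begin{theorem}[{\cite[Theorem V.1]{NPS}}]\label{thm:sum}
Let $X_1,\dots,X_n$ be independent isotropic vectors with Stein matrices
$\tau_i(X_i)$, and let $Z\sim N(0,\Id)$ be independent of them. Set
$W_n=n^{-1/2}\sum_iX_i$ and $W_n^{(t)}=\sqrt t\,W_n+\sqrt{1-t}\,Z$. For
$0\le t\le1$,
\[
J_{st}(W_n^{(t)})\le\frac{t^2}{n^2(1-t)}
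\sum_{i=1}^nE\|\Id-\tau_i(X_i)\|^2,
\]
where at $t=1$ the right side means its limit as $t\uparrow1$.
\end{theorem}

\noindent{\it Proof.}
The case $t=0$ is trivial, and we may assume that the sum on the right
is finite. Applying (\ref{eq:stein}) to each $X_i$ with the other
summands fixed shows that $T=\frac1n\sum_i\tau_i(X_i)$ is a Stein matrix
for $W_n$. For $0<t<1$, by (\ref{eq:Jst}) and Jensen's inequality,
\[
\frac{1-t}{t^2}\,J_{st}(W_n^{(t)})
\le E|(\Id-T)Z|^2=E\|\Id-T\|^2.
\]
The matrices $\Id-\tau_i(X_i)$ are independent and centered, so the last
quantity equals $n^{-2}\sum_iE\|\Id-\tau_i(X_i)\|^2$.

At $t=1$ the bound is infinite unless this sum vanishes. If it does,
then for every $t<1$ the density of $W_n^{(t)}$ satisfies
$\nabla\log p(v)=-v$. Thus $W_n^{(t)}$ is standard Gaussian, so is its
limit $W_n$, and $J_{st}(W_n)=0$.
\qed

\medskip
The assumption of \cite{NPS} that the summands have scores was not
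needed. For identically distributed summands with a square integrable
Stein matrix, and fixed $t<1$, the bound is $O(1/n)$. By \cite{CFP},
such a matrix exists if the summands have a density and satisfy a
Poincar\'e inequality. For rates without smoothing under a Poincar\'e
inequality and finite Fisher information, see \cite{JB} in dimension one
and \cite{Maitre} in any dimension.

\section{Representations without Gaussian noise}
\label{sec:other}

The general formula of \cite[Lemmas III.1 and III.2]{NPS} was bypassed
above. It too follows by using a density as the test function.

\begin{prop}
Let $X_1,\dots,X_n$, $n\ge2$, be independent centered square integrable
vectors with Stein matrices $T_i=\tau_i(X_i)$ and integrable scores
$S_i=\rho_{X_i}(X_i)$. Let $t_i>0$ sum to $1$, and let $\Gamma$ be the
covariance of $W=\sum_i\sqrt{t_i}\,X_i$. Then, with indices modulo $n$,
\begin{multline*}
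\rho_W(W)+\Gamma^{-1}W\\
=\sum_{i=1}^n\frac{t_i}{\sqrt{t_{i+1}}}\,
E\big[(\Id-\Gamma^{-1}T_i)S_{i+1}\,\big|\,W\big].
\end{multline*}
\end{prop}

\noindent{\it Proof.}
Let $j=i+1$ and $U=v-\sum_{k\ne j}\sqrt{t_k}\,X_k$. For
$g\in C_c^\infty(\R^d)$, applying (\ref{eq:stein}) to $X_i$ gives
\[
\sqrt{t_i}\,E[X_i\,g(U)]=-t_i\,E[T_i\nabla g(U)].
\]
As linear maps of $g$, both sides are bounded from the Sobolev space
$W^{1,1}(\R^d)$ to $L^1(dv)$. By density, the identity holds for almost
every $v$ when $g$ is the density of $\sqrt{t_j}\,X_j$. For this $g$,
the density of $W$ is $E[g(U)]$, with weak gradient $E[\nabla g(U)]$.
Bayes' formula turns these facts into
\begin{align*}
E[\sqrt{t_i}\,X_i\,|\,W]&=-t_i\,t_j^{-1/2}E[T_iS_j\,|\,W],\\
t_i\,\rho_W(W)&=t_i\,t_j^{-1/2}E[S_j\,|\,W].
\end{align*}
Multiply the first line by $\Gamma^{-1}$, add the second, and sum over
$i$.
\qed

\medskip
Finally, the variational formula of
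\cite[Theorem VI.2 and Corollary VI.3]{NPS} is an instance of $L^2$
duality, and needs neither sums nor Stein matrices. The regularity of
the test functions is left implicit there, so we specify it.

\begin{prop}
Let $W=(W^1,\dots,W^d)^\top$ be isotropic with an integrable score. Let
$\mathcal H$ consist of the functions $\varphi=\psi-E[\psi(W)]$ with
$\psi\in C_c^\infty(\R^d)$ and $E[\varphi(W)^2]\le1$. Then
\[
J_{st}(W)=\sum_{j=1}^d\sup_{\varphi\in\mathcal H}
\big(E[\partial_j\varphi(W)-W^j\varphi(W)]\big)^2.
\]
\end{prop}

\noindent{\it Proof.}
Call the $j$th supremum $K_j$. The vector $r=\rho_W(W)+W$ is centered,
and the expectation inside $K_j$ equals
$-E[r_j\psi(W)]=-E[r_j\varphi(W)]$. Hence $K_j\le E[r_j^2]$. Conversely,
if $K_j<\infty$, then $(E[r_j\psi(W)])^2\le K_j\,E[\psi(W)^2]$ for all
$\psi\in C_c^\infty(\R^d)$. By the Riesz theorem,
$\psi\mapsto E[r_j\psi(W)]$ is represented by a function of $W$ with
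second moment at most $K_j$. That function equals $r_j$, since test
functions determine finite signed measures. So $K_j=E[r_j^2]$, and we
sum over $j$.
\qed

\end{document}
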